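\documentclass[a4paper,10pt,conference]{ieeeconf}

\let\labelindent\relax
\usepackage{amsmath,amssymb,amsfonts,enumitem,dsfont,theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
{\theorembodyfont{\upshape}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathds{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ld}{L^\dagger}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vspan}{span}

\title{\LARGE\bf On the stability of Laplacian pseudoinverses\\ without weight balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

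\begin{document}
\maketitle

\begin{abstract}
For a weight balanced signed Laplacian $L$, it is known that $-L$ is eventually exponentially positive (EEP) exactly when $-\Ld$ is. We replace weight balance by a sharp quantitative condition. Every Laplacian with $-L$ EEP is sectorial, with some angle $\theta<\pi/2$, in a weighted inner product that balances it. We attach an explicit imbalance index $\delta$ to the weight, and show that $-\Ld$ is EEP for all Laplacians with a given weight and angle if and only if $\delta<\cos\theta$ ($\delta\le1$ when $\theta=0$). The balanced case has $\delta=0$. We then find optimal bounds on the ratio between the extreme entries of the positive left null vector. For reversible signed networks the equivalence holds up to the ratio $17+12\sqrt2$. For strongly connected nonnegative digraphs with $n$ nodes the critical ratio is $1+(c_*+o(1))n^{-1/3}$, with an explicit constant $c_*\approx5.65$. In particular, a recent claim that weight balance can simply be omitted is false, even for nonnegative weights.
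\end{abstract}

\section{INTRODUCTION}

Effective resistances, commute times and several performance measures of a network are computed from the Moore--Penrose pseudoinverse $\Ld$ of its Laplacian $L$ \cite{Ghosh,Boley,Kajiura}. Pseudoinversion destroys the sign pattern of $L$, so it is natural to ask which properties it preserves. Fontan and Altafini \cite{FA21} proved that, for weight balanced signed digraphs, $-L$ is eventually exponentially positive (EEP) if and only if $-\Ld$ is, and that both properties amount to marginal stability of corank $1$. The theory was developed further in \cite{FA23}, and carried over to undirected and weight balanced networks with complex weights in \cite{STA25}.

Weight balance is a nongeneric condition. The recent preprint \cite[Thm~3]{STA26} states that the equivalence holds without it, for strongly connected digraphs satisfying a phase condition that positive null vectors always meet. Its proof takes the nonzero eigenvalues of $\Ld$ to be the reciprocals of those of $L$. Both this step and the statement fail. The signed Laplacian
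\[
L=\begin{bmatrix}3&1&-4\\-17&3&14\\7&-2&-5\end{bmatrix}
\]
has left null vector $w=[1,1,2]^T$ and characteristic polynomial $s(s^2-s+52)$, so $-L$ is EEP. However,
\[
\Ld=\frac1{234}\begin{bmatrix}-25&-7&16\\74&2&-38\\-49&5&22\end{bmatrix}
\]
has negative trace, so $-\Ld$ is unstable and not EEP.

Our purpose is to determine how much imbalance pseudoinversion tolerates. If $-L$ is EEP, there is a symmetric positive definite $W$ such that $WL$ is weight balanced and its quadratic form takes values in a sector of half-angle $\theta<\pi/2$. Theorem~\ref{thm:main} gives a necessary and sufficient condition on $(W,\theta)$ for $-\Ld$ to be EEP throughout the corresponding class. The condition is automatic when $L$ is weight balanced, which recovers the equivalence of \cite{FA21}.

We then turn to the ratio $\kappa(w)=\max_jw_j/\min_jw_j$ of the positive left null vector. For reversible signed networks the equivalence holds when $\kappa(w)\le17+12\sqrt2$, and no larger constant works in all dimensions (Theorem~\ref{thm:rev}). For strongly connected nonnegative digraphs, $-\Ld$ is EEP whenever $w$ takes at most two values, whereas any three prescribed values occur in a counterexample (Theorem~\ref{thm:values}). On $n$ nodes, nonnegative counterexamples first appear at $\kappa(w)=1+(c_*+o(1))n^{-1/3}$, where $c_*$ is determined by the least perimeter of a parabolic segment of fixed area (Theorem~\ref{thm:threshold}).

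Bounding the eigenvalues of a pencil by a quotient of numerical ranges is a classical device \cite[Sec.~1.7]{HJ}, recently developed into a theory of matrix phases \cite{Wang}. For nonnegative digraphs, the sectoriality of $\diag(w)L$ is studied in \cite{Qiu}. A related loss of stability, under rank one perturbations of singular M-matrices, is exhibited in \cite{Bierkens}. The new ingredients here are a normal form for the pencil associated with $\Ld$ and the analysis leading to the sharp thresholds.

\section{PRELIMINARIES}

\subsection{Linear algebraic preliminaries}

Matrices are real and $n\ge3$. Inequalities between vectors or matrices, as well as products and scalar functions of vectors, are entrywise. We abbreviate positive (semi)definite as pd (psd). A matrix is \emph{marginally stable of corank $1$} if $0$ is an algebraically simple eigenvalue and all other eigenvalues have negative real part. For $0\ne w\in\R^n$ and $\theta\in[0,\pi/2)$, let
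\begin{gather*}
\Pi_w=I-\frac{ww^T}{w^Tw},\qquad H=\{x\in\C^n:\1^Tx=0\},\\
\cS_\theta=\{\zeta\in\C\setminus\{0\}:|\arg\zeta|\le\theta\}.
\end{gather*}
We use the standard facts that $M^\dagger$ has the same kernel and range as $M^T$, that $MM^\dagger$ is the orthogonal projector onto the range of $M$, and that $M\mapsto M^\dagger$ is continuous on matrices of fixed rank \cite{BIG}.

\subsection{Signed graphs}

A signed digraph $\G(A)$ has an adjacency matrix $A=[a_{jk}]\in\R^{n\times n}$ with zero diagonal. Its Laplacian is $L=\diag(A\1)-A$. Thus the signed Laplacians are exactly the matrices with $L\1=0$. The digraph is \emph{nonnegative} if $A\ge0$. We call $L$ \emph{weight balanced} if $L^T\1=0$, and \emph{reversible} with respect to $w>0$ if $\diag(w)L$ is symmetric.

For $w>0$, let $\cL(w)$ be the set of signed Laplacians of corank $1$ with $w^TL=0$. The map $L\mapsto(\Ld)^T$ is an involution of $\cL(w)$. The Laplacian of a strongly connected nonnegative digraph belongs to some $\cL(w)$, and for it $-L$ is EEP in the following sense.

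\subsection{Eventual exponential positivity}

\begin{definition}
A square matrix $M$ is EEP if $e^{Mt}>0$ for all sufficiently large $t$.
\end{definition}

The next characterization is known; see \cite{NT,FWHSA}.

\begin{lemma}\label{lem:eep}
Suppose that $Mr=0$ for some $r>0$. Then $-M$ is EEP if and only if it is marginally stable of corank $1$ and has a positive left null vector.
\end{lemma}
\begin{proof}
If $e^{-Mt}>0$ with $t>0$, then $r$ is its Perron vector. The eigenvalue $1$ is therefore simple and strictly dominant, with a positive left eigenvector, and this gives the stated properties of $M$. Conversely, if $l>0$ is the left null vector, then $e^{-Mt}\to rl^T/(l^Tr)>0$.
\end{proof}

Applying the lemma to $L$ and to $(\Ld)^T$ shows that if either $-L$ or $-\Ld$ is EEP, then $L\in\cL(w)$ for some $w>0$. Nothing is lost by working in these sets. The result we extend is the following.

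\begin{theorem}[{\cite[Thm~3]{FA21}}]\label{thm:FA}
For a weight balanced signed Laplacian $L$, the following are equivalent: (i) $-L$ is EEP; (ii) $-\Ld$ is marginally stable of corank $1$; (iii) $-\Ld$ is EEP. For normal $L$, they are also equivalent to: (iv) $\Ld+(\Ld)^T$ is psd of corank $1$.
\end{theorem}

\section{PSEUDOINVERSE OF UNBALANCED SIGNED LAPLACIANS}

We first treat arbitrary signed digraphs, and then specialize to reversible ones.

\subsection{Directed signed network case}

\begin{definition}
A \emph{weight} is a symmetric pd matrix $W$ with $w=W\1>0$. For $\theta\in[0,\pi/2)$, the class $\cL(W,\theta)$ consists of the $L\in\cL(w)$ such that
\[
x^*WLx\in\cS_\theta\quad\text{for all }x\in H\setminus\{0\}.
\]
With $m_k=\1^TW^k\1$, the \emph{imbalance index} $\delta(W)\ge0$ is given by
\begin{equation}\label{eq:delta}
\delta(W)^2=\frac{1}{4m_0m_1m_2}
\det\begin{bmatrix}m_{-1}&m_0&m_1\\m_0&m_1&m_2\\m_1&m_2&m_3\end{bmatrix}.
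\end{equation}
\end{definition}

The determinant is a Gram determinant, hence nonnegative, and $\delta$ is unchanged by scaling $W$. For $L\in\cL(w)$ the matrix $WL$ has zero row and column sums, so adding a multiple of $\1$ to $x$ does not change $x^*WLx$. Lemma~\ref{lem:cover} below shows that the classes $\cL(W,\theta)$ together consist of exactly the Laplacians with $-L$ EEP.

\begin{theorem}\label{thm:main}
Let $W$ be a weight and $\theta\in[0,\pi/2)$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $-\Ld$ is EEP for every $L\in\cL(W,\theta)$;
\item $-\Ld$ is marginally stable of corank $1$ for every $L\in\cL(W,\theta)$;
\item $\delta(W)<\cos\theta$, or $\theta=0$ and $\delta(W)=1$.
\end{enumerate}
Moreover, if $\delta(W)<1$ and $L\in\cL(W,\theta)$, every nonzero eigenvalue $\mu$ of $\Ld$ satisfies
\begin{equation}\label{eq:angle}
|\arg\mu|\le\theta+\arcsin\delta(W).
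\end{equation}
\end{theorem}

Three lemmas precede the proof.

\begin{lemma}\label{lem:cover}
Let $L\in\cL(w)$. Then $-L$ is EEP if and only if $L\in\cL(W,\theta)$ for some weight $W$ with $W\1=w$ and some $\theta<\pi/2$.
\end{lemma}
\begin{proof}
Let $L\in\cL(W,\theta)$. The zero eigenvalue is algebraically simple because $w^T\1\ne0$. An eigenvector $x$ of an eigenvalue $\lambda\ne0$ is not a multiple of $\1$, so $\lambda=x^*WLx/x^*Wx\in\cS_\theta$. Lemma~\ref{lem:eep} applies.

Conversely, let $-L$ be EEP, put $K=I-\1w^T/(w^T\1)$, and define
\[
W=\frac{ww^T}{w^T\1}+\int_0^\infty K^Te^{-L^Tt}e^{-Lt}K\,dt .
\]
The integral converges and is psd with kernel $\vspan(\1)$. Hence $W$ is pd and $W\1=w$. Since $K$ commutes with $L$, we have $WL+L^TW=K^TK$. Thus $\re x^*WLx>0$ on the unit sphere of $H$, and compactness provides $\theta$.
\end{proof}

\begin{lemma}\label{lem:Z}
Let $L$ be a signed Laplacian of corank $1$, with $w^TL=0$ and $\1^Tw\ne0$. Then $\Ld$ maps $H$ bijectively onto itself, and $Z=(\Ld|_H)^{-1}$ satisfies
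\begin{gather}
Lx=\Pi_wZx\quad(x\in H),\label{eq:pencil}\\
\1^T(sI+L)^{-1}w=\1^Tw\,\frac{\det(sI+Z)}{\det(sI+L)}.\label{eq:transfer}
\end{gather}
If $w>0$, the following are equivalent: $-\Ld$ is EEP; $-\Ld$ is marginally stable of corank $1$; all eigenvalues of $Z$ have positive real part.
\end{lemma}
\begin{proof}
The range $H$ and the kernel $\vspan(w)$ of $\Ld$ are complementary. So $Z$ exists, and the spectrum of $\Ld$ consists of a simple zero and the reciprocals of the eigenvalues of $Z$. The last assertion follows from Lemma~\ref{lem:eep}. Also, $Lx=L\Ld Zx=\Pi_wZx$.

Let the columns of $U$ form a real basis of $H$, and identify $Z$ with its matrix in this basis. By \eqref{eq:pencil}, $LU=UZ+wc^T$ for some $c$. For $y=(sI+L)^{-1}w$,
\[
(sI+L)[\,U\ \ y\,]=[\,U(sI+Z)+wc^T\ \ \ w\,].
\]
The right side has determinant $\det(sI+Z)\det[\,U\ w\,]$. Since $v\mapsto\det[\,U\ v\,]$ is a nonzero multiple of $v\mapsto\1^Tv$, we obtain \eqref{eq:transfer}.
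\end{proof}

Given a weight $W$, we write from now on
\begin{gather*}
\langle x,y\rangle=\frac{x^*Wy}{m_1},\quad \E[x]=\frac{w^Tx}{m_1},\quad x'=x-\E[x]\1,\\
u=W^{-1}\1,\qquad \rho=\E[u]\E[w]=\frac{m_0m_2}{m_1^2}.
\end{gather*}
Thus $\langle\1,\1\rangle=1$, and $x\mapsto x'$ is an orthogonal projection for this inner product. From $\langle u,w\rangle=1$ we get $\langle u',w'\rangle=1-\rho$. The Gram determinant $D$ of $(u',w')$ equals that of $(u,\1,w)$, so \eqref{eq:delta} reads
\begin{equation}\label{eq:gram}
\delta(W)^2=D/(4\rho).
\end{equation}

\begin{lemma}\label{lem:normal}
Let $W$ be a weight and $\delta=\delta(W)$. Then
\begin{equation}\label{eq:proj}
\Pi_wy=y'+\rho^{-1}\langle u',y'\rangle w'\quad(y\in H).
\end{equation}
There is a real basis of $H$ in which the form $\langle x,\Pi_wy\rangle$ has the matrix
\[
N_\delta=\begin{bmatrix}1&2\delta\\0&1\end{bmatrix}\oplus I_{n-3}.
\]
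If $L\in\cL(w)$ and $C$ is the matrix of $\langle x,Ly\rangle$ in this basis, then the matrix of $Z$ is $N_\delta^{-1}C$.
\end{lemma}
\begin{proof}
We have $\Pi_wy=y-w\,\E[y]/\E[w]=y'-w'\,\E[y]/\E[w]$. For $y\in H$,
\[
0=\langle u,y\rangle=\E[u]\E[y]+\langle u',y'\rangle,
\]
which proves \eqref{eq:proj}. Consequently,
\begin{equation}\label{eq:form}
\langle x,\Pi_wy\rangle=\langle x',y'\rangle+\rho^{-1}\langle x',w'\rangle\langle u',y'\rangle .
\end{equation}
The map $x\mapsto x'$ is an isomorphism from $H$ onto $\{x:\E[x]=0\}$. Choose a real orthonormal basis $f_1,\dots,f_{n-1}$ of the latter space with $w'=af_1$, $u'=bf_1+cf_2$ and $a,c\ge0$. Then $ab=1-\rho$ and $ac=\sqrt D$, so \eqref{eq:form} has the matrix
\[
\begin{bmatrix}1/\rho&\sqrt D/\rho\\0&1\end{bmatrix}\oplus I_{n-3}.
\]
Replacing $f_1$ by $\sqrt\rho f_1$ gives $N_\delta$, by \eqref{eq:gram}. Finally, \eqref{eq:pencil} gives $C=N_\delta Z$.
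\end{proof}

We can now prove Theorem~\ref{thm:main}.

\begin{proof}
(i)$\Longleftrightarrow$(ii) is contained in Lemma~\ref{lem:Z}.

(iii)$\Longrightarrow$(ii) Let $\lambda$ be an eigenvalue of $Z$. By Lemma~\ref{lem:normal}, $C\xi=\lambda N_\delta\xi$ for some $\xi$ with $\xi^*\xi=1$. Put $q=\xi^*N_\delta\xi=1+2\delta\bar\xi_1\xi_2$. Then
\[
\lambda q=\xi^*C\xi\in\cS_\theta,\qquad |q-1|\le\delta .
\]
If $\delta<1$, then $|\arg q|\le\arcsin\delta$. This proves \eqref{eq:angle}, and it gives $\re\lambda>0$ when $\delta<\cos\theta$. If $\theta=0$ and $\delta=1$, then $\lambda q>0$. In particular $q\ne0$, so $\re q>0$ and again $\re\lambda>0$.

(ii)$\Longrightarrow$(iii) Every real matrix $C$ of order $n-1$ with numerical range in $\cS_\theta$ arises from some $L\in\cL(W,\theta)$. Indeed, extend the form with matrix $C$ from $H$ to $\C^n$ by letting it vanish when either argument is $\1$. The extension equals $\langle x,Ly\rangle$ for a real $L$ with $L\1=0$ and $w^TL=0$, and $L$ has no nonzero null vector in $H$.

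For $0<\sigma<1$ and $\tau=\sqrt{1-\sigma^2}\tan\theta$, take
\[
C=C_0\oplus I_{n-3},\qquad C_0=\begin{bmatrix}1&\sigma-\tau\\\sigma+\tau&1\end{bmatrix}.
\]
For a unit vector $\xi\in\C^2$, put $\zeta=2\bar\xi_1\xi_2$, so that $|\zeta|\le1$. Then $\xi^*C_0\xi=1+\sigma\re\zeta-\ii\tau\im\zeta$. This number lies in $\cS_\theta$, because Cauchy--Schwarz gives $\sqrt{1-\sigma^2}\,|\im\zeta|-\sigma\re\zeta\le1$. Hence $C$ is admissible. The leading $2\times2$ diagonal block of $N_\delta^{-1}C$ has trace $2-2\delta(\sigma+\tau)$.

Suppose that (iii) fails. If $\theta>0$, then $\delta\ge\cos\theta$, and we choose $\sigma=\cos\theta$, for which $\sigma+\tau=1/\cos\theta$. If $\theta=0$, then $\delta>1$, and we choose $\sigma=1/\delta$. In both cases the trace is nonpositive. So $Z$ has an eigenvalue with nonpositive real part, and (ii) fails.
\end{proof}

\begin{remark}
If $L$ is weight balanced and $-L$ is EEP, Lemma~\ref{lem:cover} gives a weight with $W\1=\1$. All $m_k$ then equal $n$, so $\delta(W)=0$ and $-\Ld$ is EEP. The same argument applied to $(\Ld)^T$ gives the converse, and we recover the equivalence of (i)--(iii) in Theorem~\ref{thm:FA}. Condition (iv) there cannot hold without balance: since $\1^T\Ld=0$, semidefiniteness of $\Ld+(\Ld)^T$ forces $\Ld\1=0$.
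\end{remark}

Theorem~\ref{thm:main} is exact for each class, while \eqref{eq:transfer} is an exact test for a single matrix. The next proposition, similar in spirit to the factorization theorem of \cite{Sourour}, shows that a hypothesis on the spectrum of $L$ cannot replace the hypothesis on its quadratic form.

\begin{proposition}\label{prop:spectra}
Let $w>0$ not be a multiple of $\1$. Let $(\lambda_k)_{k=2}^n$ and $(\mu_k)_{k=2}^n$ be lists of nonzero numbers, each invariant under conjugation. They are the nonzero spectra of $L$ and $\Ld$ for some $L\in\cL(w)$ if and only if
\begin{equation}\label{eq:prod}
\prod_{k=2}^n\lambda_k\mu_k=\frac{(\1^Tw)^2}{n\,w^Tw}.
\end{equation}
In particular, $\cL(w)$ contains an $L$ with $-L$ EEP and $-\Ld$ unstable.
\end{proposition}
\begin{proof}
Write $w=a\1+b$, where $a=w^Tw/\1^Tw$ and $b\in w^\perp\subset\R^n$. For $L\in\cL(w)$, the restriction $L|_{w^\perp}$ is invertible. By \eqref{eq:transfer}, if $L$ has nonzero spectrum $(\lambda_k)$, then $\Ld$ has nonzero spectrum $(\mu_k)$ exactly when $\1^T(sI+L|_{w^\perp})^{-1}b$ equals
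\[
F(s)=\frac{\1^Tw}{s}\prod_{k=2}^n\frac{s+1/\mu_k}{s+\lambda_k}-\frac{na}{s}.
\]
This requires $F$ to have no pole at $0$, which is \eqref{eq:prod}.

Conversely, assume \eqref{eq:prod}. The controller canonical form gives a real realization $F(s)=c_0^T(sI+\Lambda)^{-1}b_0$ of order $n-1$, where $\Lambda$ has spectrum $(\lambda_k)$. Here
\[
c_0^Tb_0=\lim_{s\to\infty}sF(s)=\1^Tw-na=\1^Tb,
\]
and this is nonzero by the strict Cauchy--Schwarz inequality. Hence there is an isomorphism $T:\R^{n-1}\to w^\perp$ taking $b_0$ to $b$ and $c_0^\perp$ onto $w^\perp\cap\1^\perp$. It satisfies $\1^TT=c_0^T$. Define $L\1=0$ and $L|_{w^\perp}=T\Lambda T^{-1}$. For the last assertion, take all $\lambda_k=1$ and exactly two negative $\mu_k$.
\end{proof}

\subsection{Reversible signed network case}

In the rest of the paper $W=\diag(w)$, and we write $\delta(w)$ for $\delta(W)$. Then $u_j=1/w_j$, and $\E$ is the expectation for the probabilities $w_j/m_1$ on the nodes. Undirected networks are the reversible ones with $\kappa(w)=1$.

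\begin{theorem}\label{thm:rev}
Let the signed Laplacian $L$ be reversible with respect to $w>0$, with $\kappa(w)\le17+12\sqrt2$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $-L$ is EEP;
\item $-\Ld$ is marginally stable of corank $1$;
\item $-\Ld$ is EEP;
\item $WL$ is psd of corank $1$.
\end{enumerate}
For every $\kappa_0>17+12\sqrt2$ there is a reversible signed Laplacian, of some order, with $\kappa(w)=\kappa_0$ that satisfies (i) but not (iii).
\end{theorem}
\begin{proof}
We first show that $\delta(w)\le1$. Scale $w$ so that $w=e^\gamma$ with $|\gamma_j|\le t=\frac12\log\kappa(w)$. The hypothesis says that $\cosh t\le3$. Put $X=\cosh\gamma$ and $Y=\sinh\gamma$, so that $w=X+Y$ and $u=X-Y$. Then $\rho=\E[X]^2-\E[Y]^2$, and \eqref{eq:gram} becomes
\begin{equation}\label{eq:XY}
\delta(w)^2=\frac{\Var X\,\Var Y-\operatorname{Cov}(X,Y)^2}{\rho}.
\end{equation}
Since $1\le X_j\le3$, we have $\Var X\le1$. Since $X^2-Y^2=\1$, we have $\Var Y=\rho-1+\Var X\le\rho$. Hence $\delta(w)\le1$.

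Reversibility gives $w^TL=0$, and each of (i)--(iv) forces corank $1$. We may thus assume $L\in\cL(w)$. Lemma~\ref{lem:Z} gives (ii)$\Longleftrightarrow$(iii). As $L$ is similar to $W^{-1/2}(WL)W^{-1/2}$, Lemma~\ref{lem:eep} gives (i)$\Longleftrightarrow$(iv).

For (ii)$\Longleftrightarrow$(iv) we use an inertia argument of the type in \cite{OS}. The matrix $C=N_\delta Z$ is symmetric and nonsingular, and (iv) says that it is pd. Suppose that $C\xi=\lambda N_d\xi$ with $d\in[0,1]$, $\xi^*\xi=1$ and $\re\lambda=0$. Then $\lambda\ne0$, and
\[
1+2d\bar\xi_1\xi_2=\xi^*C\xi/\lambda
\]
has zero real part. This forces $d=1$ and makes $\xi$ a multiple of the real vector $[1,-1,0,\dots,0]^T$. But then $\lambda$ is real, a contradiction. So the number of eigenvalues of $N_d^{-1}C$ with positive real part is constant for $d\in[0,1]$. Comparing $d=0$ with $d=\delta(w)$ proves the equivalence.

Finally, let $t=\frac12\log\kappa_0$, so that $h=\cosh t>3$. Let $w$ take the values $e^{-t},1,e^t$ on $\lfloor ke^t\rfloor$, $2k$, $\lfloor ke^{-t}\rfloor$ nodes, respectively. As $k\to\infty$, their probabilities tend to $\frac14,\frac12,\frac14$, and \eqref{eq:XY} gives
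\[
\delta(w)^2\to\frac{(h-1)^3}{2(h+1)}>1 .
\]
For large $k$, Theorem~\ref{thm:main} yields $L\in\cL(W,0)$ with $-\Ld$ not EEP. This $L$ is reversible because $x^*WLx$ is always real, and $-L$ is EEP by Lemma~\ref{lem:cover}.
\end{proof}

Some restriction on $w$ is needed even for reversible digraphs with nonnegative weights.

\begin{example}\label{ex:tree}
Take the tree on the nodes $0,\dots,14$ in which the parent of $j\ge1$ is $p(j)=\min\{j-1,4\}$. Set $a_{j,p(j)}=1$ and $a_{p(j),j}=\eta\ge0$. The Laplacian has corank $1$ for every $\eta\ge0$. At $\eta=0$ its left null vector $w$ is the indicator of node $0$, and the entry of $(sI+L)^{-1}w$ at a node of depth $d$ is $s^{-1}(s+1)^{-d}$. So the left side of \eqref{eq:transfer} equals
\[
\frac{s^5+6s^4+15s^3+20s^2+15s+15}{s(s+1)^5}.
\]
The Routh array of the numerator has first column $1,6,\frac{35}3,\frac{95}7,-\frac{15}{38},15$. Hence two of its roots have positive real part, and two eigenvalues of $\Ld$ have negative real part. By continuity this persists for small $\eta>0$, when the digraph is strongly connected and reversible, with $w_j=\eta^d$ at depth $d$.
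\end{example}

\section{NONNEGATIVE DIGRAPHS AND THE CRITICAL IMBALANCE}

In this section $\G(A)$ is nonnegative and strongly connected, and $w>0$ is a left null vector of $L$. Thus $-L$ is always EEP. For the diagonal weight, the Cauchy--Binet formula expresses the determinant in \eqref{eq:delta} as
\begin{equation}\label{eq:CB}
\sum_{j<k<l}\frac{(w_j-w_k)^2(w_j-w_l)^2(w_k-w_l)^2}{w_jw_kw_l}.
\end{equation}

\begin{theorem}\label{thm:values}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\G(A)$ be nonnegative and strongly connected, with no simple directed cycle longer than $\ell$. If $\delta(w)<\sin(\pi/\ell)$, then $-\Ld$ is EEP. In particular, this holds whenever $w$ has at most two distinct entries.
\item For any three distinct positive numbers there is a directed cycle with positive weights such that $w$ takes exactly these values and $-\Ld$ is unstable.
\end{enumerate}
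\end{theorem}

By \eqref{eq:CB}, $\delta(w)=O((\kappa(w)-1)^3)$, so part (i) covers ratios with $\kappa(w)-1$ up to a constant multiple of $\ell^{-1/3}$. The next theorem shows that this order is optimal and identifies the constant. For $r>0$, let
\[
P(r)=2r+\int_{-1}^1\sqrt{r^2+4a^2/r^2}\,da .
\]
This is the perimeter of the parabolic segment $K_r\subset\C$, the convex hull of $\{ra+\ii a^2/r:|a|\le1\}$. The function $P$ is smooth and tends to infinity at $0$ and $\infty$. Let $P_*=P(r_*)$ be its minimum, and put
\[
J_*=\Bigl(\frac{P_*}{4\pi}\Bigr)^2,\qquad c_*=2\Bigl(\frac{\pi}{J_*}\Bigr)^{1/3}.
\]
Numerically, $P_*\approx4.69$ and $c_*\approx5.65$. These approximations are not used below.

\begin{theorem}\label{thm:threshold}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $0<c<c_*$ and let $\ell$ be sufficiently large in terms of $c$. Then $-\Ld$ is EEP for every strongly connected nonnegative digraph, of any order, that has no simple directed cycle longer than $\ell$ and has $\kappa(w)\le1+c\,\ell^{-1/3}$.
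\item Let $c>c_*$. For every sufficiently large $n$ there is a directed $n$-cycle with positive weights such that $\kappa(w)\le1+c\,n^{-1/3}$ and $-\Ld$ is unstable.
\end{enumerate}
Hence the infimum of $\kappa(w)$ over strongly connected nonnegative digraphs on $n$ nodes with $-\Ld$ not EEP is $1+(c_*+o(1))n^{-1/3}$.
\end{theorem}

Both proofs examine an eigenpair $Zx=\lambda x$. Put $z=x'$ and normalize so that $\E[|z|^2]=1$. By \eqref{eq:pencil}, \eqref{eq:proj} and \eqref{eq:form},
\begin{gather}
Lz=\lambda\bigl(z+\rho^{-1}\E[uz]\,w'\bigr),\label{eq:eig}\\
\langle z,Lz\rangle=\lambda Q,\qquad Q=1+\rho^{-1}\E[w\bar z]\,\E[uz].\label{eq:Q}
\end{gather}
Since $WL$ is weight balanced, we also have
\begin{equation}\label{eq:energy}
\re\langle z,Lz\rangle=\frac1{2m_1}\sum_{j,k}w_ja_{jk}|z_j-z_k|^2 ,
\end{equation}
an identity valid for every $z\in\C^n$.

Suppose that $w=e^{\varepsilon g}$ with $|g_j|\le1$ and $0<\varepsilon\le1$. Set $\alpha=\E[gz]$, $\beta=\E[g^2z]$ and
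\[
J(g,z)=\im(\bar\alpha\beta),
\]
so that $|J(g,z)|\le1$. As $\E[z]=0$,
\begin{align*}
\E[w\bar z]&=\varepsilon\bar\alpha+\tfrac12\varepsilon^2\bar\beta+O(\varepsilon^3),\\
\E[uz]&=-\varepsilon\alpha+\tfrac12\varepsilon^2\beta+O(\varepsilon^3).
\end{align*}
Moreover $\rho=1-\langle u',w'\rangle=1+O(\varepsilon^2)$. Therefore
\begin{equation}\label{eq:exp}
\begin{aligned}
\re Q&=1+O(\varepsilon^2),\\
\im Q&=\varepsilon^3J(g,z)+O(\varepsilon^4),
\end{aligned}
\end{equation}
with absolute implied constants.

We need three more lemmas. The first is the numerical range version of a classical eigenvalue bound; see \cite{KS,AC}.

\begin{lemma}\label{lem:sector}
If $\G(A)$ is nonnegative and strongly connected, with no simple directed cycle longer than $\ell$, then $L\in\cL(W,\pi/2-\pi/\ell)$.
\end{lemma}
\begin{proof}
The weights $w_ja_{jk}$ form a nonnegative circulation. Hence $WL$ is a positive combination of Laplacians of unweighted simple directed cycles of $\G(A)$. The Laplacian of a $k$-cycle is normal, and its eigenvalues $1-e^{2\pi\ii j/k}$ lie in $\cS_{\pi/2-\pi/k}\cup\{0\}$. So does its numerical range. Finally, \eqref{eq:energy} is positive on nonconstant vectors.
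\end{proof}

The second lemma solves the extremal problem for $J$. The choice of $r_*$ is an instance of Petty's minimal surface area position \cite{Petty}. Let
\[
f_r(\zeta)=\max_{|a|\le1}\bigl(ra\re\zeta+r^{-1}a^2\im\zeta\bigr)
\]
be the support function of $K_r$, and let $f=f_{r_*}$. Cauchy's perimeter formula states that $\int_0^{2\pi}f_r(e^{\ii\tau})\,d\tau=P(r)$.

\begin{lemma}\label{lem:geom}
Define $J(g,z)$ as above for any random variable $g\in[-1,1]$ and any integrable complex random variable $z$.
\begin{enumerate}[label=(\roman*)]
\item There is an $\omega\in\C$ with $|\omega|=1$ such that $2\sqrt{|J(g,z)|}\le\E[f(\omega z)]$.
\item There is a piecewise continuous $2\pi$-periodic function $g_*$, with values in $[-1,1]$, such that $J(g_*(\tau),e^{\ii\tau})=J_*$ for $\tau$ uniform on $[0,2\pi]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Rotating $z$ does not change $J$. Choose $\omega$ so that $\E[g^2\omega z]=\ii d$ with $d\ge0$, and put $a=\E[g\re(\omega z)]$. Then $J=ad$, and
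\[
2\sqrt{|J|}\le r_*|a|+d/r_*\le\E[f(\omega z)],
\]
where the last step uses $g$ or $-g$ as a competitor in the definition of $f$.

(ii) Let $g_*(\tau)$ attain the maximum defining $f(e^{\ii\tau})$. For $\sin\tau\ge0$ and $\cos\tau\ne0$ it is the sign of $\cos\tau$. For $\sin\tau<0$ it is the point of $[-1,1]$ nearest to $-\frac12r_*^2\cot\tau$. So $g_*$ is piecewise continuous, and $g_*(\pi-\tau)=-g_*(\tau)$ almost everywhere. It follows that $\E[g_*^2\cos\tau]=0$ and $J=ad$, where $a=\E[g_*\cos\tau]$ and $d=\E[g_*^2\sin\tau]$. For every $r>0$,
\[
ra+d/r\le P(r)/(2\pi),
\]
with equality at $r_*$. The two sides thus have the same derivative at $r_*$, namely zero. Hence $r_*a=d/r_*=P_*/(4\pi)$, and $ad=J_*$.
\end{proof}

The third lemma locates an eigenvalue of a long cycle. Given $w>0$, consider the directed cycle with $a_{j,j+1}=1/w_j$, indices modulo $n$. Its Laplacian has left null vector $w$. Let $\phi_j=e^{2\pi\ii j/n}$.

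\begin{lemma}\label{lem:cycle}
Consider such cycles with $n\to\infty$. Assume that the $w_j$ stay in a fixed compact subset of $(0,\infty)$ and that $\eta^2=\frac1n\sum_j(w_j-1)^2\to0$. Then $Z$ has normalized eigenpairs with $\max_j|z_j-\phi_j|\to0$ and with the following property: if $\liminf n\im Q>\pi$, then $\re\lambda<0$ for all large $n$.
\end{lemma}
\begin{proof}
Let $\|\cdot\|_p$ denote the $p$-norm for the uniform probability on the nodes. The matrix $B=WL$ acts by $(Bx)_j=x_j-x_{j+1}$. The operator $R=\frac{2\pi}n(B|_H)^{-1}$ is normal, with eigenvalues
\[
t_k=\frac\pi n\Bigl(1+\ii\cot\frac{\pi k}n\Bigr),\qquad 1\le k\le n-1 .
\]
Here $R\phi=t_1\phi$ and $t_1\to\ii$, while $\im t_k\le\frac12$ for $k\ge2$. For $y\in H$, the vector $Ry$ has zero sum and increments of modulus $2\pi|y_j|/n$. Therefore $\|Ry\|_\infty\le2\pi\|y\|_1$.

By \eqref{eq:pencil}, $T=\frac{2\pi}nZ^{-1}$ equals $RW\Pi_w$ on $H$. For $x\in H$,
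\[
W\Pi_wx-x=(W-I)x-\frac{(w-\1)^Tx}{w^Tw}\,Ww .
\]
Each term on the right has $1$-norm at most $\eta\|x\|_2$. Hence
\begin{equation}\label{eq:TR}
\|(T-R)x\|_\infty\le4\pi\eta\|x\|_2 .
\end{equation}
As $R$ is normal, the eigenvalues of $R+s(T-R)$, $0\le s\le1$, lie within $4\pi\eta$ of those of $R$. For large $n$ the disc around $t_1$ is disjoint from the others, so by continuity it contains an eigenvalue $t$ of $T$. A unit eigenvector $x$ satisfies $\|(R-t_1I)x\|_2\le8\pi\eta$. The spectral gap then gives $\|x-\phi\|_2\to0$, after a choice of phase. The identity
\[
tx-t_1\phi=(T-R)x+R(x-\phi)
\]
and \eqref{eq:TR} improve this to $\|x-\phi\|_\infty\to0$. Since $m_1/n\to1$ and $\E[\phi]\to0$, the normalized vector $z$ also satisfies $\|z-\phi\|_\infty\to0$. Moreover,
\[
\lambda=\frac{2\pi}{nt}=-\frac{2\pi\ii}{n}(1+o(1)).
\]

Now $\E[uz]=\1^Tz/m_1\to0$ and $\rho\ge1$. So $Q\to1$, and \eqref{eq:eig} gives $\|Bz\|_2=|\lambda|(1+o(1))$. By \eqref{eq:Q} and \eqref{eq:energy},
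\[
\re(\lambda Q)=\frac{n\|Bz\|_2^2}{2m_1}=|\lambda|\,\frac\pi n\,(1+o(1)).
\]
Using $\im\lambda=-|\lambda|(1+o(1))$, we conclude that
\[
\frac{n\re\lambda\,\re Q}{|\lambda|}=\pi+o(1)-(1+o(1))\,n\im Q ,
\]
which proves the claim.
\end{proof}

We first prove Theorem~\ref{thm:values}.

\begin{proof}
(i) Combine Lemma~\ref{lem:sector} with Theorem~\ref{thm:main}. If $w$ has at most two distinct entries, then $\delta(w)=0$ by \eqref{eq:CB}.

(ii) After scaling, the three numbers are $1<a<b$. Put $k=\lfloor n^{2/3}\rfloor$. On the $n$-cycle, let $w_j=a$ for $1\le j\le k$, let $w_j=b$ for $1\le j-\lfloor n/4\rfloor\le k$, and let $w_j=1$ elsewhere. Lemma~\ref{lem:cycle} applies. Its vector $z$ tends uniformly to $1$ on the first arc and to $\ii$ on the second. Since $\E[z]=0$, we may replace $w,u$ by $w-\1,u-\1$ inside the expectations in \eqref{eq:Q}. This gives
\begin{align*}
\E[w\bar z]&=\tfrac kn\bigl(a(a-1)-\ii\,b(b-1)+o(1)\bigr),\\
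\E[uz]&=\tfrac kn\bigl(1-a+\ii(1-b)+o(1)\bigr).
\end{align*}
As $\rho\to1$,
\[
n\im Q=\frac{k^2}{n}\bigl((a-1)(b-1)(b-a)+o(1)\bigr)\to\infty .
\]
Thus for large $n$ the eigenvalue $1/\lambda$ of $\Ld$ has negative real part.
\end{proof}

It remains to prove Theorem~\ref{thm:threshold}. In part (i) we show that the entries of a destabilizing eigenvector have an asymptotically rotation invariant distribution. This step adapts the standard argument that small noise limits of stationary measures are invariant under the limiting flow.

\begin{proof}
(i) Suppose that there are counterexamples along a sequence $\ell\to\infty$. Put $\varepsilon=\frac c2\ell^{-1/3}$. Since $\log\kappa(w)\le2\varepsilon$, we can scale $w$ so that $w=e^{\varepsilon g}$ with $|g_j|\le1$. By Lemma~\ref{lem:Z}, $Z$ has an eigenvalue $\lambda\ne0$ with $\re\lambda\le0$. Scale $L$ so that $|\lambda|=1$. By Lemma~\ref{lem:geom}(i), we can choose the phase of the eigenvector so that
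\begin{equation}\label{eq:Jf}
2\sqrt{|J(g,z)|}\le\E[f(z)].
\end{equation}

Lemma~\ref{lem:sector} gives $\lambda Q\in\cS_{\pi/2-\pi/\ell}$, whence $|\arg Q|\ge\pi/\ell$. By \eqref{eq:exp},
\begin{equation}\label{eq:lower}
\pi\le(c/2)^3|J(g,z)|+o(1).
\end{equation}
Furthermore,
\[
0<\re(\lambda Q)\le\re\lambda\,\re Q+|\im Q|\le|\im Q| .
\]
So $\re(\lambda Q)$ and $\re\lambda$ are both $O(\varepsilon^3)$. Passing to a subsequence, $\lambda\to\ii$ or $\lambda\to-\ii$. Also, $w'=O(\varepsilon)$ entrywise and $\E[uz]=O(\varepsilon)$, so \eqref{eq:eig} gives
\begin{equation}\label{eq:drift}
(Lz)_j=\lambda z_j+O(\varepsilon^2)\quad\text{uniformly in }j.
\end{equation}

The laws of $z$ have second moment $1$. Along a further subsequence they converge weakly to a probability measure $\nu$ on $\C$ with $\int|\zeta|^2d\nu\le1$. Let $F:\C\to\R$ be smooth and compactly supported, and let $dF_\zeta$ be its real differential at $\zeta$. From $w^TL=0$,
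\[
\frac1{m_1}\sum_{j,k}w_ja_{jk}\bigl(F(z_j)-F(z_k)\bigr)=0 .
\]
Expand $F(z_k)$ around $z_j$. Because $a_{jk}\ge0$, the total second order remainder is bounded by a constant, depending only on $F$, times \eqref{eq:energy}. That quantity equals $\re(\lambda Q)=O(\varepsilon^3)$. Hence
\[
\frac1{m_1}\sum_jw_j\,dF_{z_j}\bigl((Lz)_j\bigr)\to0 .
\]
By \eqref{eq:drift}, it follows that $\int dF_\zeta(\ii\zeta)\,d\nu(\zeta)=0$. Applying this to $\zeta\mapsto F(e^{\ii\tau}\zeta)$ shows that $\int F(e^{\ii\tau}\zeta)\,d\nu$ has zero derivative in $\tau$. Thus $\nu$ is rotation invariant.

The function $f$ is continuous and positively homogeneous, and the second moments are bounded. Uniform integrability, rotation invariance and Cauchy's formula give
\[
\E[f(z)]\to\int f\,d\nu=\frac{P_*}{2\pi}\int|\zeta|\,d\nu\le\frac{P_*}{2\pi}.
\]
By \eqref{eq:Jf}, $\limsup|J(g,z)|\le J_*$. Then \eqref{eq:lower} yields $c\ge c_*$, a contradiction.

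(ii) Fix $c_1\in(c_*,c)$ and put $\varepsilon=\frac{c_1}2n^{-1/3}$. On the $n$-cycle take $w=e^{\varepsilon g}$, where $g_j=g_*(2\pi j/n)$ and $g_*$ comes from Lemma~\ref{lem:geom}(ii). For large $n$,
\[
\kappa(w)\le e^{2\varepsilon}\le1+c\,n^{-1/3}.
\]
Let $z$ be given by Lemma~\ref{lem:cycle}. Uniformly in $j$, we have $z_j=\phi_j+o(1)$ and $w_j/m_1=(1+o(1))/n$. Convergence of Riemann sums gives $J(g,z)\to J_*$. By \eqref{eq:exp},
\[
n\im Q\to(c_1/2)^3J_*>\pi .
\]
Lemma~\ref{lem:cycle} now shows that $\Ld$ has an eigenvalue with negative real part for all large $n$.

The final assertion follows from (ii) and from (i) with $\ell=n$.
\end{proof}

\section{CONCLUSIONS AND FUTURE WORK}

On each class $\cL(W,\theta)$, preservation of eventual exponential positivity under pseudoinversion is decided by comparing $\delta(W)$ with $\cos\theta$. Weight balance makes the index vanish, but it is far from necessary. For nonnegative digraphs any two-valued left null vector is harmless, and reversible signed networks tolerate ratios up to $17+12\sqrt2$. Long directed cycles are, asymptotically, the most fragile nonnegative digraphs: a relative variation of order $n^{-1/3}$ in their weights can make $-\Ld$ unstable.

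Two questions are left open. One is the smallest order of a strongly connected nonnegative counterexample, which is at most $15$ by Example~\ref{ex:tree}. The other is the critical ratio for digraphs that are both nonnegative and reversible. It is finite by the same example, and at least $17+12\sqrt2$ by Theorem~\ref{thm:rev}.

\end{document}
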